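# The Eradication Threshold of Resource-Constrained Branching Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mannor and Xu showed that one fixed mixture of types maximizes the growth of a branching process under a linear budget. They asked about the opposite problem, in which at most a fraction $\beta$ of the population can be removed per round and growth is to be minimized. We answer this question for any number of types and any strictly positive reproduction matrix.

Let $b(\lambda)$ be the least removal fraction that holds some fixed mixture at growth factor $\lambda$. In the deterministic model, the optimal growth factor can depend on the initial mixture. For almost every mixture, it is one of the finitely many roots of $b(\lambda)=\beta$. In the supercritical stochastic model, with finite variances and a positive chance of having no offspring, the threshold for almost sure eradication from all initial populations is $\max_{\lambda\ge1}b(\lambda)$. This can be much larger than $b(1)$, the cost of holding a population constant.

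The threshold can be approximated within $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$, but comparing it exactly with $1/2$ is NP-complete. The exceptional initial mixtures admit no algorithm: for one fixed rational matrix, it is undecidable whether a given deterministic population can be made to decay exponentially.

## 1. Introduction

We study how to minimize the growth of a multi-type branching process when the number of individuals removed in each round is bounded by a linear function of the current population. Mannor and Xu [1] introduced the maximization version of this model. They proved that a fixed mixture is optimal, that the optimal rate is the same from every initial population, and that it carries over to the stochastic process. They left minimization as an open problem. Two examples show what is at stake.

### 1.1. Example 1: Targeted Treatment with Limited Intensity

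A tumor, or a population of infectious cases, consists of $K$ types. In each round a controller removes up to a fraction $\beta$ of the individuals, choosing their types freely, and the others reproduce. Two questions arise.

1. What is the smallest achievable growth rate?
2. How large must $\beta$ be for eradication to be certain?

The results of [1] suggest an answer to the second question: find the cheapest mixture that can be held at constant size, and spend slightly more. This answer is wrong in general.

### 1.2. Example 2: A Point of No Return

Suppose there is a fast type and a slow type. While the fast type is rare, the budget suffices to remove all of it, and the population is cheap to control. Once it is common, some of it survives each round and keeps it common. The cheap mixture still exists, but it cannot be reached.

In the instance of Section 4, removing 16.7% per round holds a suitable mixture constant, whereas the threshold for eradication is 54.6%. The larger figure is the cost of holding a mixture that *grows* by about 48% per round, the most expensive point on the way down.

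### 1.3. Remarks on Modeling Assumptions and Objectives

As in [1], the budget parameter is constant in time and the reproduction matrix is strictly positive. The controller knows this matrix and observes the types.

The dynamics are convex in both problems, but only maximization is monotone. A maximizer always benefits from an extra individual. For a minimizer, an extra individual is a burden but also enlarges the budget.

### 1.4. Overview of the Paper

Section 2 gives the model and Section 3 states the results. Theorems 1 and 2 answer the two questions above. Theorems 3 and 4 determine how far the answers can be computed. Section 4 contains examples, Sections 5–8 contain the proofs, and Section 9 concludes.

### 1.5. Related Work

Balanced growth for monotone convex dynamics goes back to von Neumann [2] and Rockafellar [3]. Rothblum and Whittle [4] treat branching decision chains without a shared budget. Critical vaccination fractions [5] solve a static problem, with cost measured against a fixed host population. Arezki and Zemouche [6] study removal hazards in a population that is already subcritical. Limited treatment capacity is known to cause bistability in compartmental epidemic models [7].

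Two lines of work are closest to Theorem 1. In the investment models of Cantor and Lippman [8] and Sonin [9], the growth rate is a distinguished root among several internal rates of return. Part 1 of our theorem is a result of the same kind. For convex processes, controllability and stabilizability have been characterized through eigenvectors of a dual process [10, 11, 12], and the barriers in Lemma 2 are such eigenvectors. Those characterizations impose conditions on the domain that our process, confined to an orthant, does not meet. We know of no earlier solution of the minimization problem of [1].

The hardness proofs borrow several devices. Matsui [13] encodes binary choices in one real number and its square. The circuits of Section 7 are input-convex networks in the sense of [14]. Coding a Turing tape by affine maps follows Moore [15], and Monniaux [16] places machine configurations on a parabola to keep them in convex position. Related decision problems for general linear systems and linear-constraint loops are studied in [17, 18]. The new point in Theorem 4 is that a positive matrix and a single budget can simulate an arbitrary polytope of transitions. We claim no priority for the auxiliary fact about general polytopes proved in the Appendix.

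## 2. Problem Formulation

### 2.1. Notation

We write $u\preceq w$ for coordinatewise inequality, and $u\prec w$ if it is strict in every coordinate. The $L_1$ norm is $\|w\|$, and $\|w\|_p=p\cdot w$ for $w\succeq0$. Let $\Delta$ be the unit simplex in $\mathbb R^K$. The **mixture** of a nonzero population $w$ is $\sigma(w)=w/\|w\|$. The all-ones vector is $\mathbf 1$, the unit vectors are $e_i$, and $[a]_+=\max\{a,0\}$.

The entry $R_{ij}>0$ of the **reproduction matrix** is the mean number of type-$i$ offspring of a type-$j$ individual. Let $\rho$ be the spectral radius of $R$ and $x\in\Delta$ its Perron vector. An untreated population approaches the mixture $x$.

### 2.2. The Deterministic System

Fix $\beta\in(0,1)$ and weights $0\prec p\preceq q$. From a population $w$, the controller chooses the survivors from
$$\psi(w)=\{s:\ 0\preceq s\preceq w,\ \ \|w-s\|_q\le\beta\|w\|_p\}.$$
In the **symmetric case** $p=q=\mathbf 1$, at most a fraction $\beta$ is removed. In all cases $\|s\|_q\ge(1-\beta)\|w\|_q$, so a nonzero population cannot be removed at once.

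A **feasible sequence** satisfies $s(t)\in\psi(w(t))$ and $w(t+1)=Rs(t)$. Sums and positive multiples of feasible sequences are feasible. If $w(0)\ne0$, the **growth factor** of the sequence is $\limsup_t\|w(t)\|^{1/t}$. It is at most $\rho$, and it is bounded below by a positive constant. Let $\kappa(w)$ be the infimum of the growth factors of feasible sequences starting at $w$.

### 2.3. The Stochastic System

Here $Z(t)\in\mathbb Z_+^K$, and a policy chooses an integer vector $S(t)\in\psi(Z(t))$. Policies may be randomized and may depend on the history. Each survivor of type $j$ independently produces an offspring vector distributed as $\xi_j$, where $\mathbb E\xi_j=Re_j$. The sum of these vectors is $Z(t+1)$. We assume
$$\mathbb E\|\xi_j\|^2<\infty\quad\text{and}\quad \mathbb P(\xi_j=0)>0\qquad\text{for all }j.\tag{1}$$

## 3. Main Results

Call $(w,s)$ a **balanced pair of factor $\lambda$** if $w\neq0$, $0\preceq s\preceq w$ and $Rs=\lambda w$. For $0<\lambda\le\rho$, define the **holding cost**
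$$b(\lambda)=\min\{\|w-s\|_q:\ \|w\|_p=1,\ 0\preceq s\preceq w,\ Rs=\lambda w\}.\tag{2}$$
This is a linear program that does not involve $\beta$. Some fixed mixture can be maintained at growth factor $\lambda$ exactly when $b(\lambda)\le\beta$.

### 3.1. The Optimal Growth Factors

Lemma 1 shows that $b$ is continuous and that $b(\lambda)=\beta$ has roots $\lambda_1<\dots<\lambda_n$, where $1\le n\le K^22^{K-1}$ and $\lambda_n<\rho$. Put $\lambda_{n+1}=\rho$. Call the root $\lambda_k$ **stable** if $b<\beta$ on $I_k=(\lambda_k,\lambda_{k+1})$. The largest root is always stable, since $b(\rho)=0$.

**Theorem 1 (Growth Regimes).** *Fix a positive matrix $R$, weights $0\prec p\preceq q$, and $\beta\in(0,1)$.*

1. *We have $\min_\Delta\kappa=\lambda_1$ and $\max_\Delta\kappa=\kappa(x)=\lambda_n$. Every $w\in\Delta$ satisfies $b(\kappa(w))\le\beta$.*
2. *The sets $D_k=\{w\in\Delta:\kappa(w)\le\lambda_k\}$ are convex. Outside their boundaries, which form a null subset of $\Delta$, the function $\kappa$ is locally constant, takes values in $\{\lambda_1,\dots,\lambda_n\}$, and is attained by a feasible sequence.*
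3. *Every stable root is the value of $\kappa$ on a nonempty open subset of $\Delta$.*

Boundaries are taken in the affine hull of $\Delta$. The proof gives a policy that passes through a chain of balanced mixtures, lowering the growth factor for as long as the holding cost stays below the budget.

### 3.2. The Eradication Threshold

For $\rho>1$, define
$$\beta^*=\max_{1\le\lambda\le\rho}b(\lambda).\tag{3}$$

**Theorem 2 (Eradication Threshold).** *In the setting of Theorem 1, assume $\rho>1$ and (1).*

1. *If $\beta>\beta^*$, there is a policy under which the process dies out almost surely from every initial population.*
2. *If $\beta<\beta^*$, there are $\lambda>1$, $C<\infty$ and a neighborhood $U$ of $x$ such that, under every policy,*
$$\mathbb P\Big(\liminf_t\|Z(t)\|^{1/t}\ge\lambda\Big)\ge1-\frac C{\|Z(0)\|}\qquad\text{whenever }\sigma(Z(0))\in U.$$
3. *Suppose $\beta<\beta^*$ and each $\xi_j$ has full support in $\mathbb Z_+^K$, as with independent Poisson counts. Then the survival probability has a positive lower bound that is uniform over all policies and all nonzero initial populations.*
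4. *Suppose $\lambda_n>1$ and $b>\beta$ immediately to the left of $\lambda_n$. Then $\lambda$ in part 2 can be taken arbitrarily close to $\lambda_n$. For every $\lambda>\lambda_n$, some policy ensures $\limsup_t\|Z(t)\|^{1/t}\le\lambda$ almost surely.*

*Remark.* For $b(1)<\beta<\beta^*$, the deterministic model can be driven to zero from an open set of mixtures. By part 3, the Poisson model cannot be eradicated with probability near one from any nonzero population, however large and well composed. The agreement between the two models found in [1] therefore fails for minimization.

### 3.3. Computational Complexity

**Theorem 3 (Complexity of the Threshold).** *Consider the symmetric case, with a positive rational matrix $R$ given in binary and $\rho>1$.*

1. *The threshold $\beta^*$ can be computed within additive error $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$.*
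2. *Deciding whether $\beta^*>1/2$ is NP-complete.*
3. *For every $N$, there is a matrix with $O(N)$ types that has at least $2^N$ stable roots at $\beta=1/2$.*

The largest possible number of growth regimes is thus $2^{\Theta(K)}$. The last result explains why Theorem 1 has an exceptional set.

**Theorem 4 (Undecidability).** *Consider the symmetric deterministic model. Fix a rational $\beta\in(0,1)$ and an integer $\Gamma\ge2$. There are a positive rational matrix $R$ and a computable map from instances of the halting problem to rational mixtures $w$ such that*
$$\kappa(w)\ge\Gamma\ \text{ if the instance halts},\qquad \kappa(w)\le1/\Gamma\ \text{ otherwise}.$$
*In particular, for this fixed $R$, no algorithm decides whether $\kappa(w)<1$.*

The mixtures of non-halting instances lie on the boundaries in Theorem 1. Theorem 4 makes no claim about typical initial mixtures.

## 4. Numerical Examples

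In the symmetric case,
$$b(\lambda)=1-\frac{\lambda}{m(\lambda)},\qquad m(\lambda)=\min\{\|Rs\|:\ s\in\Delta,\ \lambda s\preceq Rs\}.\tag{4}$$
Let $K=2$, with column sums $c_1>c_2$. The minimizer gives type 2 as much weight as possible. It is $e_2$ for $\lambda\le R_{22}$, where $m=c_2$. For $R_{22}\le\lambda\le\rho$ it is proportional to $(\lambda-R_{22},R_{21})$, and
$$m(\lambda)=c_1-\frac{(c_1-c_2)R_{21}}{\lambda-R_{22}+R_{21}}.$$

### 4.1. A Fast and a Slow Type

Take
$$R=\begin{pmatrix}4.9&0.2\\0.5&1\end{pmatrix}.$$
Then $b(1)=1/6$, while $\beta^*\approx0.546$ is attained at $\lambda=(8+2\sqrt7)/9\approx1.477$. Untargeted removal needs $1-1/\rho\approx0.797$.

At $\beta=1/2$ the roots are $0.6$, $1.2$ and $2$, and the first and last are stable. The same budget shrinks some populations by 40% per round and cannot stop others from doubling.

### 4.2. Active and Quiescent Cancer Cells

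For the cell-cycle matrix used in [1],
$$R=\begin{pmatrix}0.75&0.4674\\1.2864&0.9258\end{pmatrix},$$
the holding cost decreases on $[1,\rho]$. Hence $\beta^*=b(1)\approx0.300$, against $1-1/\rho\approx0.382$ without targeting.

## 5. Proof of Theorem 1

After describing the holding cost, we show that a growth factor with $b\ge\beta$ gives a linear barrier. We then show that the controller can cross any interval on which $b<\beta$.

### 5.1. The Holding Cost

**Lemma 1.** *The function $b$ is continuous on $(0,\rho]$, with $b(\rho)=0$ and $\liminf_{\lambda\downarrow0}b(\lambda)\ge1$. Each root of $b=\beta$ is an eigenvalue of one of $K2^{K-1}$ explicit $K\times K$ matrices.*

*Proof.* Let $P_\lambda=\{s\in\Delta:\lambda s\preceq Rs\}$. Then
$$b(\lambda)=\min_{s\in P_\lambda}\frac{q\cdot Rs-\lambda\, q\cdot s}{p\cdot Rs}.$$
The vector $x$ belongs to every $P_\lambda$. Multiplying by the left Perron vector shows that $P_\rho=\{x\}$, so $b(\rho)=0$.

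The map $\lambda\mapsto P_\lambda$ has a closed graph. If $\lambda<\rho$ and $s\in P_\lambda$, then $(1-\varepsilon)s+\varepsilon x\in P_\mu$ for all $\mu$ near $\lambda$. The map is therefore also lower semicontinuous, and $b$ is continuous. The limit at zero follows from $p\preceq q$.

Suppose $b(\lambda)=\beta$. A ratio of linear functions with positive denominator is minimized at a vertex $s$ of $P_\lambda$. There, at least $K-1$ of the inequalities $s_i\ge0$ and $\lambda s_i\le(Rs)_i$ are tight. They belong to different types, since $Rs\succ0$. So there are a type $j$ and a set $A\not\ni j$ with
$$\lambda s_i=(Rs)_i\quad(i\in A),\qquad \lambda s_i=0\quad(i\notin A\cup\{j\}).$$
The equation $b(\lambda)=\beta$ then reads
$$\lambda q_js_j=(q-\beta p)\cdot Rs-\sum_{i\in A}q_i(Rs)_i.$$
These equations make $\lambda$ an eigenvalue of a matrix determined by $A$, $j$ and the data. ∎

### 5.2. Linear Barriers

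**Lemma 2.** *Let $\gamma>0$ and $0<\lambda\le\rho$. Then $b(\lambda)\ge\gamma$ if and only if some $y\succeq0$ satisfies*
$$R^\top(q-\gamma p-y)\succeq\lambda(q-y).\tag{5}$$
*Moreover, if $b(\lambda)\ge\beta$, there is a vector $v$ with $v\cdot x>0$ such that*
$$v\cdot Rs\ \ge\ \lambda\, v\cdot w+\lambda\big(b(\lambda)\|w\|_p-\|w-s\|_q\big)\qquad\text{whenever }0\preceq s\preceq w.\tag{6}$$

*Proof.* The inequality $b(\lambda)\ge\gamma$ says that $(q-\gamma p)\cdot Rs-\lambda q\cdot s\ge0$ on the cone $\{s\succeq0:(R-\lambda I)s\succeq0\}$. By Farkas' lemma, this is equivalent to the solvability of (5).

Now take $\gamma=b(\lambda)$ and $v=q-\gamma p-y$. For $0\preceq s\preceq w$,
$$v\cdot Rs\ge\lambda(q-y)\cdot s\ge\lambda(q\cdot s-y\cdot w),$$
which is (6). Putting $s=w=x$ gives $(\rho-\lambda)\,v\cdot x>0$. ∎

We call $v$ a **barrier** at $\lambda$. Along any feasible sequence, $v\cdot w(t+1)\ge\lambda\, v\cdot w(t)$. Therefore
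$$v\cdot w>0\quad\Longrightarrow\quad\kappa(w)\ge\lambda.\tag{7}$$
If $b(\lambda)>\beta$, then (6) also gives an $\varepsilon>0$ with
$$v\cdot Rs\ge\lambda\, v\cdot w+\varepsilon\|w\|\qquad\text{for all }s\in\psi(w).\tag{8}$$

**Lemma 3.** *The growth factor $\lambda$ of any nonzero feasible sequence satisfies $b(\lambda)\le\beta$.*

*Proof.* Otherwise (8) holds. After halving $\varepsilon$, it holds for the same $v$ with $\lambda$ replaced by either of two nearby numbers $0<\mu<\lambda<\nu$.

If $v\cdot w(t)>0$ for some $t$, the growth factor is at least $\nu$. If not, the numbers $\mu^{-t}v\cdot w(t)$ are nonpositive and have increments at least $\varepsilon\mu^{-t-1}\|w(t)\|$. These increments are then summable, so the growth factor is at most $\mu$. Both cases are contradictions. ∎

### 5.3. Moving between Balanced Mixtures

Call a pair $(w,s)$ **strict** if $0\prec s\prec w$ and $\|w-s\|_q<\beta\|w\|_p$. The strict pairs form an open convex cone. The step from $w$ to $Rs$ is then a **strict move**. Call $w$ a **$\lambda$-anchor** if some $s$ makes $(w,s)$ a strict balanced pair of factor $\lambda$.

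**Lemma 4.** *Let $\lambda_k$ be stable, and consider anchors with factors in $I_k$.*

1. *Every $\lambda\in I_k$ has an anchor.*
2. *Finitely many strict moves lead from any anchor to a positive multiple of any other.*
3. *If $\sigma(w)$ is close enough to the mixture of an anchor, some feasible sequence from $w$ has growth factor at most $\lambda_k$.*

*Proof.* For part 1, add a small multiple of $(x,(\lambda/\rho)x)$ to a minimizer in (2).

For part 2, let $E$ be the set of $(\lambda,s)\in I_k\times\Delta$ for which $(Rs/\lambda,s)$ is strict. It is relatively open, and its fiber over each $\lambda$ is convex and nonempty. Call two points of $E$ equivalent if their anchors can be reached from each other by strict moves, up to positive multiples.

If $(\lambda',s')$ is close to $(\lambda,s)\in E$, both $(Rs/\lambda,s')$ and $(Rs'/\lambda',s)$ are strict. So the equivalence classes are open. Each fiber is connected, and hence lies in one class. The projections of the classes then partition the interval $I_k$ into open sets. There is therefore only one class.

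For part 3, one strict move leads from $w$ to a multiple of the anchor. Choose $\mu_i\downarrow\lambda_k$ in $I_k$, and visit $\mu_i$-anchors in turn. Stay at the $i$th anchor so long that $\|w(t)\|\le(\mu_i+1/i)^t$ throughout the transfer to the next one. This bound persists during the next stay, so the growth factor is at most $\lambda_k$. ∎

### 5.4. Completing the Proof

*Part 1.* Lemma 3 and continuity give $b(\kappa(w))\le\beta$. Since $b>\beta$ on $(0,\lambda_1)$, we have $\kappa\ge\lambda_1$. A minimizer in (2) at $\lambda_1$ attains this bound.

For $\lambda<\rho$ close to $\rho$, the pair $(x,(\lambda/\rho)x)$ is strict. So $x$ is an anchor with factor in $I_n$. Without removals, every mixture converges to $x$. Lemma 4 therefore gives $\kappa\le\lambda_n$ everywhere. By (7), $\kappa(x)\ge\lambda_n$.

*Part 2.* The growth factor of a sum of two feasible sequences is the larger of their growth factors. Hence $D_k$ is convex, and its boundary is null.

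We use the following observation. Let $\lambda_k$ be stable, let $w^\circ$ be a $\lambda$-anchor with $\lambda\in I_k$, and suppose $\kappa(w')<\lambda$. Choose a feasible sequence $w'(t)$ from $w'$ with growth factor below $\lambda$. For any $\varepsilon>0$, the sequence $w'(t)+\varepsilon\lambda^tw^\circ$ is feasible, and its mixture tends to $\sigma(w^\circ)$. By Lemma 4,
$$\text{some feasible sequence from }w'+\varepsilon w^\circ\text{ has growth factor at most }\lambda_k.\tag{9}$$

Suppose $\kappa(w)$ is not a root, so that it lies in some $I_k$. By part 1, $\lambda_k$ is stable. Applying (9) with $w'=w$ shows that $w$ lies in the closure of $D_k$. Since $w\notin D_k$, it lies on the boundary. Outside the boundaries, then, $\kappa(w)=\lambda_k$ for the least $k$ with $w\in D_k$, and this is locally constant.

It remains to show attainment at such a $w$. If $\lambda_k$ is not stable, Lemma 3 shows that any sequence from $w$ with growth factor below $\lambda_{k+1}$ is optimal. If $\lambda_k$ is stable, apply (9) with $w'=w-\varepsilon w^\circ$, whose mixture lies in $D_k$ for small $\varepsilon$.

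*Part 3.* Let $(w,s)$ be a strict balanced pair of factor $\lambda\in I_k$, and let $v$ be a barrier at $\lambda_k$. By (6), $(\lambda-\lambda_k)\,v\cdot w>0$. So (7) gives $\kappa\ge\lambda_k$ near $\sigma(w)$, and Lemma 4 gives the reverse inequality. ∎

## 6. Proof of Theorem 2

Strict moves tolerate the fluctuations of a large population, which gives the upper bounds. The slack in (8) does the same for the lower bounds.

**Lemma 5.** *For every $\lambda>\lambda_n$, there are $T$, $C$ and a $T$-round policy such that $\mathbb E\|Z(T)\|\le\lambda^T\|Z(0)\|+C$ for every initial population.*

*Proof.* Choose $\mu\in I_n$ with $\mu<\lambda$, and a multiple $u_0$ of $x$ for which $(x,u_0)$ is strict. Since $\sigma(R^tw)\to x$ uniformly on $\Delta$, there is $T_0$ such that $(\sigma(R^{T_0}w),u_0)$ is strict for all $w\in\Delta$.

By Lemma 4, there are strict pairs $(x_i,u_i)$, $i\ge1$, with $x_1=x$ and $x_{i+1}=\sigma(Ru_i)$, that eventually equal one balanced pair of factor $\mu$. Consider the deterministic plan that removes nothing for $T_0$ rounds and chooses $s=\|w\|u_i$ in round $T_0+i$. It gives $\|w(t)\|=O(\mu^t)$ uniformly over $w(0)\in\Delta$. Fix $T$ with $\|w(T)\|\le\lambda^T/2$ for all such $w(0)$.

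The stochastic policy also removes nothing for $T_0$ rounds. In round $T_0+i$ it chooses $S=\lceil\|Z\|u_i\rceil$ if this is feasible, and $S=Z$ otherwise.

Take initial populations $z_r$ with $\|z_r\|\to\infty$ and $\sigma(z_r)\to w(0)$. By strictness, the weak law of large numbers and induction on $t\le T$, we have $Z(t)/\|z_r\|\to w(t)$ in probability. These variables are bounded in $L^2$ by (1), so their means converge too. Compactness of $\Delta$ now gives $\mathbb E\|Z(T)\|\le\lambda^T\|Z(0)\|$ for all but finitely many initial populations. The constant $C$ covers the rest. ∎

*Part 1.* If $\beta>\beta^*$, then $\lambda_n<1$. Repeat the policy of Lemma 5 with some $\lambda<1$. Then $\sup_k\mathbb E\|Z(kT)\|<\infty$, and Fatou's lemma gives $\liminf_k\|Z(kT)\|<\infty$ almost surely.

Whenever $\|Z(t)\|\le N$, the next generation is empty with conditional probability at least $(\min_j\mathbb P(\xi_j=0))^N$. The conditional Borel–Cantelli lemma gives almost sure extinction.

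*Part 2.* By continuity there is $\lambda>1$ with $b(\lambda)>\beta$. Take $v$ and $\varepsilon$ from (8), and put $X_t=v\cdot Z(t)$. Given the history and $S(t)$, the variable $X_{t+1}$ has mean at least $\lambda X_t+\varepsilon\|Z(t)\|$ and variance at most $C_1\|Z(t)\|$. When $X_t>0$, Chebyshev's inequality bounds the conditional probability of $X_{t+1}<\lambda X_t$ by
$$\frac{C_1}{\varepsilon^2\|Z(t)\|}\le\frac{C_2}{X_t}.$$
Summing over the first time this happens gives, for $X_0>0$,
$$\mathbb P\big(X_t\ge\lambda^tX_0\text{ for all }t\big)\ge1-\frac{C_2\lambda}{(\lambda-1)X_0}.$$
Take $U=\{w\in\Delta:v\cdot w>v\cdot x/2\}$.

*Part 3.* By part 2, there is a population $z^\circ$ from which every policy leaves survival probability at least $1/2$. Let $c=\min_j\mathbb P(\xi_j=z^\circ)>0$.

A nonzero population always has a survivor. That survivor may produce $z^\circ$ while the others produce nothing. So the conditional probability of moving to $z^\circ$ is at least $c$ times that of moving to $0$.

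Let $a$ be the probability of hitting $0$ before $z^\circ$, and $a'$ that of hitting $z^\circ$ before $0$. Summing over time gives $ca\le a'\le1-a$. The survival probability is therefore at least
$$1-a-\frac{a'}2\ \ge\ \frac{1-a}2\ \ge\ \frac c{2(1+c)}.$$

*Part 4.* The proof of part 2 applies to every $\lambda>1$ with $b(\lambda)>\beta$. For $\lambda>\lambda_n>1$, repeating the policy of Lemma 5 gives $\mathbb E\|Z(t)\|=O(\lambda^t)$. Markov's inequality and the Borel–Cantelli lemma finish the proof. ∎

## 7. Proof of Theorem 3

### 7.1. Approximation and Membership in NP

The function $m$ in (4) is nondecreasing, and $m(\lambda)\ge\lambda$. Hence
$$b(\lambda)\le b(\lambda')+\varepsilon\qquad\text{whenever }\lambda\le\lambda'\le\min\{(1+\varepsilon)\lambda,\rho\}.$$
Since $b(\rho)=0$, the maximum of $b$ over the points $(1+\varepsilon)^i\in[1,\rho]$ is within $\varepsilon$ of $\beta^*$. This takes $O(1+\varepsilon^{-1}\log\rho)$ linear programs, stopping at the first infeasible one. Part 1 follows.

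If $\beta^*>1/2$, then $b>1/2$ on a subinterval of $[1,\rho]$ whose endpoints are roots or equal to $1$. By Lemma 1, both endpoints are zeros of one nonzero integer polynomial of polynomial degree and bit size. Distinct zeros of such a polynomial are at least $2^{-\mathrm{poly}}$ apart [19]. The interval therefore contains a rational $\lambda$ of polynomial size, which (2) verifies. So the problem is in NP.

For hardness we use PARTITION, which is NP-complete [20]. Given nonnegative integers $a_1,\dots,a_N$, it asks whether $\sum_i\omega_ia_i=0$ for some signs $\omega_i=\pm1$. We first encode the instance in a function of one real variable, and then transfer that function to the holding cost.

### 7.2. From PARTITION to a Circuit

A **circuit** is a finite family of functions of $z\in\mathbb R$, called gates, arranged in levels $1,\dots,D$. Each gate has the form
$$\varphi_i=\Big[\pi_i+\sum_j\alpha_{ij}\varphi_j\Big]_+.$$
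Here $\pi_i$ is a rational polynomial of degree at most two, and $j$ ranges over the previous level. The weights $\alpha_{ij}\ge0$ are rational, with $\sum_j\alpha_{ij}\le2$. Some gates are outputs, and $G$ is their sum.

**Lemma 6.** *From $a_1,\dots,a_N$ one can compute in polynomial time a circuit with $O(N)$ gates and a rational $\delta>0$ with the following properties.*

1. *All zeros of $G$ lie in $[5/8,7/8]$.*
2. *If a partition exists, $G$ has a zero. Otherwise $G\ge\delta$ everywhere.*
3. *If all $a_i=0$, there are $2^N$ zeros of $G$ with a point satisfying $G\ge\delta$ between any two of them.*

*Proof.* Let $\ell_k=100^{-k}/8$ and $r=\ell_N^2/(1+\sum_ia_i)$. For $\omega\in\{\pm1\}^k$, $0\le k\le N$, put
$$c(\omega)=\frac34+\sum_{i\le k}\omega_i(\ell_{i-1}-\ell_i),\qquad g(\omega)=\sum_{i\le k}\omega_ia_i.$$
The closed intervals with centers $c(\omega)$ and radius $\ell_k$ form stage $k$ of a Cantor construction in $[5/8,7/8]$. The two children of an interval lie at its ends and leave an open central gap of radius $\gamma_k=\ell_k-2\ell_{k+1}$. Distinct centers of stage $k$ are at least $198\ell_k$ apart, and $r|g(\omega)|\le\ell_k^2$.

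For $|t|\le2\ell_k$, $0\le h\le100\ell_k^2$ and $\tau\in\{-1,0,1\}$, define
$$F_k(z;t,h,\tau)=\sum_{\omega\in\{\pm1\}^k}\big[h-(z-c(\omega)-t)^2+\tau r g(\omega)\big]_+.$$
The term for $\omega$ vanishes unless $|z-c(\omega)|<13\ell_k$. Call the four functions $F_k(\,\cdot\,;\pm2\ell_k,100\ell_k^2,\pm1)$ the *base functions* of stage $k$.

We claim that if $h\le\ell_k^2$, then $F_k(\,\cdot\,;t,h,\tau)$ is a single gate applied to the base functions. Take a convex combination of the four whose mean shift is $t$ and whose mean sign is $\tau$. Subtract $96\ell_k^2+t^2-h$, and take the positive part. There are two cases.

- Suppose $|z-c(\omega)|\le5\ell_k$ for some $\omega$. All four brackets for this $\omega$ are positive, and the other terms vanish. The variance of the shift is $4\ell_k^2-t^2$. The combination therefore equals $96\ell_k^2+t^2-(z-c(\omega)-t)^2+\tau rg(\omega)$, and the gate is correct.
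- Otherwise each base function is at most $92\ell_k^2$, while the subtracted constant is at least $95\ell_k^2$. The gate vanishes, and so does $F_k(z;t,h,\tau)$.

This proves the claim. Next, each base function of stage $k+1$ satisfies
$$F_{k+1}(z;t,h,\tau)=\sum_{u=\pm1}F_k\big(z;\ t+u(\ell_k-\ell_{k+1}),\ h+\tau rua_{k+1},\ \tau\big).$$
The claim applies to both summands, so each stage needs eight gates. The base functions of stage $0$ are single gates.

The outputs are
$$[5/8-z]_+,\qquad[z-7/8]_+,\qquad F_k(z;0,\gamma_k^2,0)\ \ (0\le k<N),\qquad F_N(z;0,\ell_N^2,\pm1).$$
The first two give property 1. If $\omega\in\{\pm1\}^N$ and $g(\omega)=0$, every output vanishes at $c(\omega)+\ell_N$.

Let $d=r/6$ and $\delta=d^2$. If $z$ is at distance at least $d$ from all intervals of stage $N$, it lies at least $d$ outside $[5/8,7/8]$ or at least $d$ inside a gap. In both cases $G(z)\ge\delta$. Otherwise $|z-c(\omega)|\le\ell_N+d$ for some $\omega\in\{\pm1\}^N$. If $g(\omega)\ne0$, one of the last two outputs is then at least $r-2\ell_Nd-d^2\ge\delta$. This proves property 2.

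For property 3, use the $2^N$ points $c(\omega)+\ell_N$ and the centers of the gaps between them. ∎

### 7.3. From a Circuit to a Reproduction Matrix

**Lemma 7.** *From the circuit of Lemma 6 one can compute in polynomial time a positive rational matrix $R$ with $O(N)$ types and $4\le\rho\le5$ such that, for $\lambda\in[1,\rho]$,*
$$G(1/\lambda)=0\ \Rightarrow\ b(\lambda)>\tfrac12,\qquad G(1/\lambda)\ge\delta\ \Rightarrow\ b(\lambda)<\tfrac12.$$

*Proof.* Write $z=1/\lambda$. By Lemma 2, $b(\lambda)\ge\gamma$ exactly when some $y\succeq0$ satisfies
$$y\succeq\mathbf 1+zR^\top\big(y-(1-\gamma)\mathbf 1\big).\tag{10}$$

*The construction.* We first build a nonnegative matrix $R_0$, one type at a time. Put $T(y)=\mathbf 1+zR_0^\top(y-\frac12\mathbf 1)$. Each type receives a nominal value $y_i^*$.

The first type, *ballast*, has four offspring of its own type and nominal value $0$. The second is *sterile* and has nominal value $1$. At these values, a sterile child adds $z/2$ to $T_i$, and a ballast child adds $-z/2$. So for each later type we can arrange
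$$T_i(y^*)=1+z\Big(c+\sum_jc_jy_j^*\Big)$$
with any rational $c$ and any rational $c_j\ge0$. The *intermediate* types are the sterile type and the following ones. They have offspring of earlier types only, and $y_i^*=[T_i(y^*)]_+$.

First add types with nominal values $1\pm z^k$ for $1\le k\le D+1$. They are obtained from $1\pm z^k=1+z\big((1\pm z^{k-1})-1\big)$. Every rational polynomial of degree at most $D+1$ is a constant plus a nonnegative combination of these values.

Let $M$ be the number of gates, $H=2^DM+4$ and $\Lambda=H(5/2)^D/\delta$. For each gate $i$ of level $d$, add a type with
$$T_i(y^*)=1+z\Big(\Lambda z^{d-1}\pi_i(z)+\sum_j\alpha_{ij}y_j^*\Big).$$
Induction on $d$ gives, for $0<z\le1$,
$$\Lambda z^d\varphi_i(z)\le y_i^*\le\Lambda z^d\varphi_i(z)+2^d-1.\tag{11}$$

The last type $K$ has four offspring of its own type and nominal value $0$. Choose its other offspring so that, with all earlier coordinates at their nominal values,
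$$T_K=1+z\Big(4y_K+\sum_{i\text{ output}}y_i^*-H\Big).$$

The matrix $R_0$ is triangular, with diagonal entries $0$ and $4$. Let $B$ be its largest column sum, $W=(2+B)^{K+1}$ and $u=(5I-R_0)^{-1}\mathbf 1\succ0$. Set
$$R=R_0+\eta\mathbf 1\mathbf 1^\top,\qquad\eta=\min\Big\{\frac1{2KW^2},\frac1{\|u\|}\Big\}.$$
All these numbers have polynomial size. Since $Ru\preceq5u$, we have $4\le\rho\le5$.

For $\lambda>5/2$, the balanced pair $(x,(\lambda/\rho)x)$ gives $b(\lambda)<1/2$, and $G(1/\lambda)\neq0$. We may therefore assume $2/5\le z\le1$. At $\gamma=1/2$, the right side of (10) is
$$T(y)+z\eta(\|y\|-K/2)\mathbf 1.$$

*The case $G(z)\ge\delta$.* Suppose (10) has a solution at $\gamma=1/2$. Then $y\succeq T(y)-\eta K\mathbf 1$. The map $T$ is monotone and $B$-Lipschitz in the maximum norm. Induction through the types gives $y_i\ge y_i^*-\eta K(1+B)^K$ for $i<K$.

By (11), the nominal outputs sum to at least $H$. Since $4z\ge1$, we get $y_K\ge1+y_K-\eta KW>y_K$. This contradiction shows that $b(\lambda)<1/2$.

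*The case $G(z)=0$.* Now $z\ge5/8$. The ballast coordinate of $T(y^*)$ is $1-2z\le-1/4$. By (11), $T_K(y^*)\le1-4z\le-3/2$.

Obtain $y$ from $y^*$ by adding $(2+B)^i/W$ to the $i$th intermediate coordinate. This raises the corresponding coordinate of $T$ by at most $B(2+B)^{i-1}/W$, and raises $T_K$ by at most $1$. Thus $y\succeq T(y)+\mathbf 1/W$.

Also $\|y\|\le KW$, so $\eta\|y\|<1/W$. Hence (10) holds strictly at $\gamma=1/2$, and therefore holds for some $\gamma>1/2$. ∎

By Lemmas 6 and 7, $\beta^*>1/2$ exactly when a partition exists. This proves part 2.

If all $a_i=0$, then $b>1/2$ at $2^N$ points. It falls below $1/2$ between any two of them and after the last. This gives $2^N$ stable roots and proves part 3. ∎

## 8. Proof of Theorem 4

For a polytope $P\subset\mathbb R^d\times\mathbb R^d$, a **$P$-path** is an infinite sequence $(\chi_k)_{k\ge0}$ with $(\chi_k,\chi_{k+1})\in P$ for all $k$. We show that the branching model can test whether a $P$-path starts at a given point. The obstacle is that $P$ has many constraints and the model has one budget. We first spread the constraints over time, and then enforce them with a barrier.

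### 8.1. From a Polytope to One Equation

**Lemma 8.** *For every nonempty rational polytope $P$, there are rational polynomials $h_1,\dots,h_m$ with $h_j(0)=1$ and the following property. From a rational $\chi_0$ one can compute a polynomial $f$ of degree at most $2d$ such that a $P$-path starts at $\chi_0$ exactly when*
$$\sum_{j=1}^mh_j(z)\,r_j(z)=f(z)\tag{12}$$
*has a solution in formal power series $r_j=\sum_{t\ge0}r_{j,t}z^t$ with nonnegative real coefficients.*

*Proof.* Let $(a_j,a_j')$, $1\le j\le m$, be the vertices of $P$. Let $L=2d+1$, and choose a rational $c>0$ with $c\|a_j\|<1$ for all $j$. For $a\in\mathbb R^d$ with coordinates $a^{(i)}$, put
$$\langle a\rangle=c\sum_{i=1}^da^{(i)}(z^i-z^{d+i}).$$
Define
$$h_j=1+\langle a_j\rangle-z^L\big(1+\langle a_j'\rangle\big),\qquad f=1+\langle\chi_0\rangle.$$

Given a path, write $(\chi_k,\chi_{k+1})$ as a convex combination of the vertices. Use the weights as the coefficients $r_{j,kL}$, and set the other coefficients to zero. The sum in (12) telescopes to $f$.

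Conversely, take a solution. The constant terms give $\sum_jr_{j,0}=1$. Add the coefficients of $z,\dots,z^{L-1}$ on both sides. The right side and the terms containing $r_{j,0}$ contribute zero. Each $r_{j,t}$ with $0<t<L$ appears with a factor at least $1-c\|a_j\|>0$. All these $r_{j,t}$ therefore vanish.

It follows that $\sum_jr_{j,0}a_j=\chi_0$. Put $\chi_1=\sum_jr_{j,0}a_j'$, so that $(\chi_0,\chi_1)\in P$. The series $(r_j-r_{j,0})/z^L$ solve (12) for $\chi_1$, and we continue by induction. ∎

### 8.2. From One Equation to a Population

**Lemma 9.** *Fix rational $\beta\in(0,1)$ and $\theta>1$, an integer $\ell\ge1$, and rational polynomials $h_1,\dots,h_m$ of degree at most $\ell$ with $h_j(0)=1$. There is a positive rational matrix $R$ with the following property in the symmetric model. From any rational $f$ of degree at most $\ell$, one can compute a rational $w\succ0$ such that $\kappa(w)\le1$ if (12) has a nonnegative solution, and $\kappa(w)\ge\theta$ otherwise.*

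*Proof.* Identify polynomials with coefficient vectors indexed by $0,\dots,\ell$. Let $J$ be the linear map that deletes the constant term and divides by $z$. Put $\gamma=\beta/(2\theta)$, and let $\bar h$ be the mean of the $h_j$.

*The types.* There is one *aggressive* type, numbered $0$. There are also $m$ *flexible* types and $2\ell$ *benign* types. Let $H$ be the matrix with columns $h_j$ for the flexible types and $-\gamma(\bar h\pm z^i)$, $1\le i\le\ell$, for the benign types. It has full row rank. Its row $H_0$ of constant terms is $1$ on flexible types and $-\gamma$ on benign types.

Let $o$ spread mass $\gamma/(1+\gamma)$ evenly over the flexible types and mass $1/(1+\gamma)$ evenly over the benign types. Then $Ho=0$. Choose a rational $Q$ with $HQ=I$. Replacing $Q$ by $Q-o\mathbf 1^\top Q$, we may assume $\mathbf 1^\top Q=0$. For small rational $\eta,\varepsilon>0$, put
$$A=o\mathbf 1^\top+\eta\, QJH,\qquad u(0)=o+\varepsilon Qf.$$
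Then $\mathbf 1^\top A=\mathbf 1^\top$, $HA=\eta JH$ and $Hu(0)=\varepsilon f$. Only $\varepsilon$ will depend on $f$.

The columns of $A$ and the vector $u(0)$ are close to $o$. We may therefore assume that they are positive and lie in the convex cone
$$\mathcal C=\{u\succeq0:\ H_0u\le u_j\text{ for every flexible }j\}.$$

*The barrier.* Define the linear functions
$$V(w)=(1-\beta)\|w\|-(1+\gamma)\|w_{\rm ben}\|,\qquad Y(s)=2s_0+\|s_{\rm flex}\|-\gamma\|s_{\rm ben}\|,$$
where the subscripts select the benign or flexible coordinates. For $0\preceq s\preceq w$,
$$Y(s)-V(w)=s_0+(1+\gamma)\|w_{\rm ben}-s_{\rm ben}\|+\big(\|s\|-(1-\beta)\|w\|\big).\tag{13}$$
All three terms are nonnegative when $s\in\psi(w)$.

On the non-aggressive rows, let $R$ have column $o$ for type $0$ and block $A$ for the other types. Determine row $0$ by requiring
$$V(Rs)=\theta Y(s)\qquad\text{for all }s\succeq0.\tag{14}$$
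As $\eta\to0$, the entry $R_{0i}$ tends to $(\beta+\theta Y(e_i))/(1-\beta)$. This is positive, because $Y(e_i)\ge-\gamma$. So $R$ is positive for small $\eta$.

Complete $u(0)$ to a population $w=w(0)$ by choosing its aggressive coordinate so that $V(w)=0$. That coordinate tends to $\beta/(1-\beta)$ as $\varepsilon\to0$, so it too is positive for small $\varepsilon$.

*Slow growth gives a solution.* By (13) and (14), every feasible sequence satisfies
$$V(w(t+1))=\theta Y(s(t))\ge\theta V(w(t)).$$
If its growth factor is below $\theta$, then $V(w(t))=Y(s(t))=0$ for all $t$. By (13), it removes all aggressive individuals and no benign ones. Let $u(t)$ be the non-aggressive part of $w(t)$, and let $\nu(t)\succeq0$ be the vector of flexible individuals removed. Then
$$u(t+1)=A\big(u(t)-\nu(t)\big),\qquad H_0\big(u(t)-\nu(t)\big)=0.\tag{15}$$
Put $f_t=Hu(t)/(\varepsilon\eta^t)$ and $r_{j,t}=\nu_j(t)/(\varepsilon\eta^t)$. Since $HA=\eta JH$, (15) gives
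$$f_0=f,\qquad zf_{t+1}=f_t-\sum_jr_{j,t}h_j.\tag{16}$$
Multiplying by $z^t$ and summing gives (12).

*A solution gives slow growth.* Given a nonnegative solution of (12), the recursion (16) defines polynomials $f_t$ of degree at most $\ell$. Set $\nu_j(t)=\varepsilon\eta^tr_{j,t}$, and define $u(t)$ by the first equation in (15). By induction, $Hu(t)=\varepsilon\eta^tf_t$ and the second equation holds as well.

If $u(t)\in\mathcal C$, then $\|\nu(t)\|=H_0u(t)$ implies $\nu(t)\preceq u(t)$. So $u(t+1)$ is a nonnegative combination of columns of $A$, and lies in $\mathcal C$. The survivors $s(t)=(0,u(t)-\nu(t))$ therefore satisfy $0\preceq s(t)\preceq w(t)$ for all $t$.

They also satisfy $Y(s(t))=0$, so $V(w(t))=0$ by (14). By (13), the budget is met with equality. Finally, $\|u(t)\|$ is nonincreasing, so $w(t)$ is bounded and $\kappa(w)\le1$. ∎

To prove Theorem 4, take the polytope of Lemma 10 in the Appendix. Apply Lemma 8, and then Lemma 9 with $\ell=4d+1$ and $\theta=\Gamma^2$. Normalize $w$, and divide $R$ by $\Gamma$, which divides every growth factor by $\Gamma$. ∎

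## 9. Conclusions and Future Work

The minimization problem is governed by the whole holding-cost curve. Its roots give the optimal growth factors for almost all initial mixtures, and its maximum over $\lambda\ge1$ is the threshold for certain eradication. A treatment intensity based on the cheapest stationary mixture can be far too low.

Theorem 2 does not decide the case $\beta=\beta^*$. It also remains to quantify how much an established population must grow before it begins to shrink when $\beta$ is just above $\beta^*$. Finally, the proof of Theorem 4 uses many types, and we do not know the smallest number for which undecidability holds.

## Appendix. Paths in a Polytope

**Lemma 10.** *There are a rational polytope $P$ and a computable map from instances of the halting problem to rational points $\chi_0$ such that a $P$-path starts at $\chi_0$ exactly when the instance does not halt.*

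*Proof. The machine.* Consider a machine with finitely many states, letters $1,\dots,g$, an input stack and an output stack. It reads the top input letter $a$, where $a=0$ means that the input stack is empty. In state $i$ it either halts or executes an instruction $(i,a)\mapsto(i',a')$. If $a\ge1$, it pops $a$ and pushes $a'$ on the output. If $a=0$, it pushes $a'$ on the output and exchanges the stacks. It then enters state $i'$.

One such machine simulates a universal Turing machine. It copies the tape in alternating directions and adds a blank cell after each pass. One cell carries a mark recording the head and its state. A step is performed when the mark is met during a pass in the direction in which the head must move. The machine halts on reading a halting mark.

*The code.* Let $G=g+1$, $U=[0,G]\times[0,G^2]$ and $O=(0,0)$. For an integer $B\ge G$ and a letter $a\ge1$, define the injective affine map
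$$\Pi_a(x,y)=\Big(a+\frac xB,\ a^2+\frac{2ax}B+\frac y{B^2}\Big).$$
It maps $U$ into $U$. Put $U_a=\Pi_a(U)$ and $U_0=\{O\}$. Code the empty stack by $O$, and code pushing $a$ by applying $\Pi_a$. Every stack code has the form $(c,c^2)$.

The affine function $\phi_c(x,y)=y-2cx+c^2$ vanishes at the code $(c,c^2)$ and is at most $2G^2$ on $U$. Expanding shows that
$$\phi_{c'}(X)=B^2\phi_c(\Pi_aX)\qquad\text{if }c=a+c'/B.\tag{17}$$
As $B\to\infty$, the set $U_a$ shrinks to $(a,a^2)$. Fix $B$ so large that $B^2/2\ge2G^2+1$, and that $\phi_c\ge1/2$ on $U_{\tilde a}$ whenever $(c,c^2)\in U_a$ and $\tilde a\ne a$.

*The polytope.* Code a configuration by $(e_i,\text{input code},\text{output code})$. To each instruction $(i,a)\mapsto(i',a')$ associate a *piece*, consisting of the pairs
$$\big((e_i,\Pi_aX,X'),\ (e_{i'},X,\Pi_{a'}X')\big)\quad\text{if }a\ge1,$$
$$\big((e_i,O,X'),\ (e_{i'},\Pi_{a'}X',O)\big)\quad\text{if }a=0,$$
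with $X,X'\in U$. Each piece is a rational polytope. It is also the graph of a function that executes its instruction on codes. Let $P$ be the convex hull of the pieces. An infinite computation gives a $P$-path.

*Every path from a code is a computation.* Let a path start at a code with input stack $a_0\cdots a_{k-1}$, and put $a_k=0$. For $t\le k$, let $(c_t,c_t^2)$ code this stack after $t$ pops. Let $\Phi_t$ be the value of $\phi_{c_t}$ at the input component of $\chi_t$. Write step $t$ as a convex combination of points of the pieces. Let $\delta_t$ be the total weight on pieces that read a letter other than $a_t$.

Suppose $t<k$. On a piece that reads $a_t$, the new value of the test function is $B^2$ times the old one, by (17). On any other piece, the old value is at least $1/2$ and the new value is at most $2G^2$. Hence
$$\Phi_{t+1}\le B^2\Phi_t-\delta_t.$$
At the ends of the pass, $\Phi_0=0$ and $\Phi_k\ge\delta_k/2$. These inequalities force $\delta_0=\dots=\delta_k=0$.

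If $\chi_t$ is the correct code and has state $i$, its component $e_i$ forces all weight onto pieces with state $i$. Since $\delta_t=0$, all weight lies on the single piece $(i,a_t)$. That instruction therefore exists, and $\chi_{t+1}$ is the next code. By induction the path follows the machine through the whole pass. Repeating the argument for each pass shows that the machine never halts. ∎
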